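# Entropy comparison and fastest mixing on sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** To a doubly stochastic kernel $K$ on a graph with $n$ vertices we attach the entropy rate $h(K)$ of its lift to the universal cover. We measure mixing by total variation distance, averaged over the starting state.

We show that on a random graph with prescribed bounded degrees, or a random lift of a fixed graph, with high probability *every* doubly stochastic kernel whose second singular value is bounded away from $1$ has cutoff at time $(\log n)/h(K)$. The kernel may be chosen after the graph is seen, and it need not be reversible. We also prove a comparison inequality: on the symmetric kernels of any connected graph, $h$ is concave and nondecreasing in the transition probabilities along the edges.

Let $h^*$ be the maximum of this concave function. We deduce that the least time in which a symmetric chain can reach distance $\varepsilon$ lies between $(1-\varepsilon-o(1))(\log n)/h^*$ and $(1+o(1))(\log n)/h^*$ on:

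(i) random graphs with prescribed bounded degrees, all at least $3$;

(ii) random lifts of a connected graph with more edges than vertices;

(iii) the giant component of $G(n,\lambda/n)$, for fixed $\lambda>1$.

In cases (i) and (ii), a chain meeting the upper bound within any fixed factor larger than $1$ can be found in polynomial time.

## 1. Introduction and summary.

Boyd, Diaconis and Xiao [7] asked which symmetric Markov chain on a given graph converges most rapidly to the uniform distribution. Their criterion, the second-largest eigenvalue modulus, is a convex function of the kernel, so their problem is a semidefinite program. In general that eigenvalue determines the mixing time only up to a factor $\log n$. Geometric bounds on the optimum, such as those of Olesker-Taylor and Zanetti [21], inherit this loss.

Fill and Kahn [10], answering a question of Diaconis, solved the problem on a path with the actual distance to stationarity as the criterion. Their comparison inequalities show that suitably ordered kernels have ordered distances, provided that the kernels are stochastically monotone. We treat sparse random graphs, where no such monotonicity is available. There we find that, to first order, the reciprocal of the true mixing time of a symmetric chain with a gap is a concave function of the kernel. The fastest-mixing problem is thus again a convex program, with an entropy in place of the eigenvalue.

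Two obstacles must be overcome. The first is that the designer of the chain sees the graph before choosing its many transition probabilities. Cutoff at an entropic time is known for simple random walk on several random graphs, by work of Lubetzky and Sly [18], Berestycki, Lubetzky, Peres and Sly [4], and Hermon, Sly and Sousi [13]. Conchon-Kerjan [8] and Bordenave and Lacoin [6] treat weighted random lifts and anisotropic walks, and [1, 6, 17] give deterministic criteria. In all these results the transition probabilities follow a rule fixed in advance, so they do not cover an arbitrary kernel adapted to the graph. The second obstacle is that total variation mixing times do not in general respect comparisons of edge weights; see Ding and Peres [9].

Throughout, a *kernel on* a finite simple graph $G=(V,E)$ is a doubly stochastic matrix $K$ with $K(x,y)=0$ unless $x=y$ or $xy\in E$. With $n=|V|$ and $\pi$ uniform, put
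$$
\mathrm{TV}_K(t):=\frac1n\sum_{x\in V}\|K^t(x,\cdot)-\pi\|_{\rm TV},\qquad T_K(\varepsilon):=\min\{t:\mathrm{TV}_K(t)\le\varepsilon\}.
$$
Our upper bounds therefore concern a typical starting state. The lower bounds apply to the worst starting state as well. We write $\operatorname{gap}(K)$ for one minus the second-largest singular value of $K$.

In Section 2 we define the entropy $h(K)$ and bound its rate of approximation, uniformly over all graphs and kernels. In Section 3 (Theorem 3.1) we prove that, for symmetric kernels and numbers $a_i\ge0$,
$$
\sum_i a_iK_i\le M\ \text{ off the diagonal}\quad\Longrightarrow\quad\sum_i a_ih(K_i)\le h(M).
$$

Section 4 contains the main result (Theorem 4.1). Fix an upper bound on the degrees and a positive lower bound on the gap. Then on all but $n^{m-cn}$ of the graphs with $n$ vertices and $m$ edges, every kernel with that gap mixes at time $(\log n)/h(K)$, within a prescribed relative error. For comparison, there are $n^me^{O(n)}$ regular graphs of a given degree. The proof shows that a kernel which mixes late can be used to give an unusually short description of the graph.

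In Section 5 we combine the two theorems. We obtain a comparison inequality for mixing times on random graphs of bounded degree (Corollary 5.2), the bounds on the fastest mixing time stated in the abstract (Theorem 5.3), and an algorithm (Proposition 5.4).

In Section 6 the designer may also choose the graph. Among connected graphs of average degree at most an integer $d\ge5$, no symmetric kernel has larger entropy than simple random walk on a $d$-regular graph. This fails for $d=3$ and $d=4$.

## 2. The entropy of a kernel.

Let $K$ be a kernel on a connected graph $G$, and let $(X_t)$ be the chain started from $\pi$. Erase the holding steps from $(X_a,\ldots,X_b)$ and cancel immediate reversals until none remain. Call the resulting nonbacktracking path $R_{a,b}$, and put $R_t:=R_{0,t}$.

Equivalently, lift $X$ to a chain $\tilde X$, with kernel $\tilde K$, on the universal covering tree $\mathbb T$. Then $R_{a,b}$ is the projection of the geodesic from $\tilde X_a$ to $\tilde X_b$.

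Write $H$ for Shannon entropy, $I$ for mutual information and $\operatorname{ent}(p)$ for the entropy of a Bernoulli($p$) variable. Set
$$
H_t:=H(X_t\mid X_0)\ \le\ \tilde H_t:=H(R_t\mid X_0).
$$
The pair $(R_{0,s},R_{s,s+t})$ determines $R_{s+t}$, and its entropy given $X_0$ is $\tilde H_s+\tilde H_t$. Hence $\tilde H$ is subadditive, and we may define
$$
h(K):=\lim_t\tilde H_t/t=\inf_t\tilde H_t/t.
$$
For simple random walk on a $d$-regular graph this is the familiar value $h_d:=(1-2/d)\log(d-1)$.

**Lemma 2.1.** *For every kernel and every $t\ge0$,*
$$
t\,h(K)\le\tilde H_t\le t\,h(K)+4\log(2t+2).
$$

*Proof.* Only the upper bound needs proof, and we may take $t\ge1$. Let $v$ be the median in $\mathbb T$ of $\tilde X_0,\tilde X_t,\tilde X_{2t}$. It is visited at some time $a\in[0,t]$ and at some time $b\in[t,2t]$. The path $R_{t,b}$ is then the reversal of $R_{a,t}$.

Given $R_{2t}$, the pair $(R_{0,t},R_{t,2t})$ is determined by the distance from $\tilde X_0$ to $v$, the time $a$ and the path $R_{a,t}$. For a path $w$, let $P_j(w)$ be the probability that $R_j=w$, given that $X_0$ is the first vertex of $w$. By Gibbs' inequality,
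$$
2\tilde H_t-\tilde H_{2t}\le2\log(t+1)+\mathbf E\log\frac1{P_{t-a}(R_{a,t})}.
$$
For fixed $a,b,w$, the probability that $R_{a,t}=w$ and $R_{t,b}=w^{-1}$ is $n^{-1}P_{t-a}(w)P_{b-t}(w^{-1})$. Therefore
$$
\mathbf E\frac1{P_{t-a}(R_{a,t})}\le\sum_{a,b}\frac1n\sum_wP_{b-t}(w^{-1})=(t+1)^2.
$$
Jensen's inequality gives $2\tilde H_t-\tilde H_{2t}\le4\log(t+1)$. Applying this at the times $t,2t,4t,\ldots$ yields
$$
\tilde H_t-t\,h(K)\le\sum_{k\ge0}2^{-k-1}\,4\log(2^kt+1)\le4\log(2t+2).\qquad\square
$$

**Corollary 2.2.** *If $\mathrm{TV}_K(t)\le\varepsilon$, then*
$$
t\,h(K)+4\log(2t+2)\ge(1-\varepsilon)\log n-\log2.
$$

*Proof.* Couple $X_t$ with a uniform vertex $Y$, independent of $X_0$, so that $\mathbf P(Y\ne X_t)\le\varepsilon$. Fano's inequality gives $\log n=H(Y\mid X_0)\le H_t+\log2+\varepsilon\log n$. Now apply Lemma 2.1. $\square$

We shall also stop the chain at an independent geometric time $\tau$, with values in $\{0,1,\ldots\}$ and mean $s$. Put $\hat H_s(K):=H(R_\tau\mid X_0)$. This lies between $\mathbf E\tilde H_\tau$ and $\mathbf E\tilde H_\tau+H(\tau)$, so
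$$
s\,h(K)\le\hat H_s(K)\le s\,h(K)+5\log(2s+2)+1.\tag{2.1}
$$

## 3. A comparison inequality.

In this section all kernels are symmetric, and we write $K(e)=K(x,y)$ for an edge $e=xy$.

**Theorem 3.1 (Comparison inequality).** *Let $M,K_1,\ldots,K_r$ be symmetric kernels on a connected graph, and let $a_1,\ldots,a_r\ge0$. If $\sum_ia_iK_i(e)\le M(e)$ for every edge $e$, then*
$$
\sum_ia_ih(K_i)\le h(M).
$$
*In particular, on symmetric kernels $h$ is concave and is nondecreasing in each $K(e)$.*

The proof adapts two known ideas. For random walks on groups, entropy is at most speed times volume growth, with equality in the Green metric; see Blachère, Haïssinsky and Mathieu [5]. Speeds on a tree can in turn be expressed by a variational formula of Kipnis–Varadhan type [15]. Monotonicity in the rates for walks on groups has been studied by Lyons and White [20]. That simple random walk maximizes entropy among symmetric nearest-neighbor walks on a free group is shown in [11, 12].

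Let $N_e(K)$ be the expected number of occurrences of $e$, in either direction, in $R_\tau$. Fix a lift $\tilde x\tilde y$ of $e$, and let $A$ be the half of $\mathbb T$ on the side of $\tilde y$. Put
$$
u(v):=\mathbf P_v(\tilde X_\tau\in A),\qquad r_e:=u(\tilde y)-u(\tilde x),
$$
$$
\mathcal E_K(f):=\sum_{vw\in E(\mathbb T)}\tilde K(v,w)\,(f(v)-f(w))^2.
$$

**Lemma 3.2.** *We have*
$$
N_e(K)=\frac{2s}nK(e)\,r_e=\frac2n\min_{\phi\in\ell^2(\mathbb T)}\Bigl\{\|\phi\|_2^2+s\,\mathcal E_K(\mathbf 1_A+\phi)\Bigr\}.\tag{3.1}
$$
*Consequently $N_e$ is concave and nondecreasing in the off-diagonal entries of $K$.*

*Proof.* Let $\phi_e:=u-\mathbf 1_A$. Then $|\phi_e(v)|$ is the probability, starting from $v$, that $\tilde x\tilde y$ separates $v$ from $\tilde X_\tau$. The deck group acts freely and transitively on the lifts of each vertex and of each edge. Hence $\|\phi_e\|_1=nN_e(K)$, which is finite.

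First-step analysis gives
$$
\phi_e+s(u-\tilde Ku)=0.\tag{3.2}
$$
Sum this over $A$, and then over its complement. The sums converge absolutely and interior edges cancel. So each half of $\mathbb T$ contributes $sK(e)r_e$ to $\|\phi_e\|_1$, which proves the first equality.

Equation (3.2) is the Euler–Lagrange equation of the convex functional in (3.1), so $\phi_e$ is its minimizer. Pairing (3.2) with $\phi_e$ shows that the minimum equals $s\,\mathcal E_K(u,\mathbf 1_A)=sK(e)r_e$.

Finally, (3.1) exhibits $N_e$ as a minimum of nondecreasing affine functions. $\square$

*Proof of Theorem 3.1.* For $0<a\le1$, the kernel $(1-a)\mathrm{Id}+aM$ run for a geometric time of mean $s$ is the same as $M$ run for a geometric time of mean $as$. By (2.1) its entropy is $a\,h(M)$. By rescaling $M$ in this way, or by adjoining the identity to the $K_i$, we may assume that $\sum a_i=1$. We may also assume that all $a_i>0$. Edges with $M(e)=0$ are then used by none of the chains, and we ignore them.

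For adjacent $x,y$, let $F(x,y)$ be the probability that the lifted $M$-chain, started at a lift of $x$, visits the adjacent lift of $y$ by time $\tau$. For a nonbacktracking path $w$, let $\ell(w)$ be the sum of $-\log F$ over its steps.

By lack of memory, the $M$-probability that $R_\tau=w$, given the starting vertex, is $e^{-\ell(w)}$ times a return probability at time $\tau$. The latter lies in $[1/(s+1),1]$. Gibbs' inequality therefore gives, for $K=K_i$,
$$
\hat H_s(K)\le\mathbf E_K\ell(R_\tau)+\log(s+1),\qquad\text{while}\qquad\mathbf E_M\ell(R_\tau)\le\hat H_s(M).\tag{3.3}
$$

By reversibility, the two directions of an edge occur equally often in expectation. Thus
$$
\mathbf E_K\ell(R_\tau)=\sum_e\ell_eN_e(K),\qquad\ell_{xy}:=-\tfrac12\log\bigl[F(x,y)F(y,x)\bigr]\ge0,\tag{3.4}
$$
and the same holds for $M$. Lemma 3.2 gives $\sum_ia_iN_e(K_i)\le N_e(M)$. Hence
$$
\sum_ia_i\hat H_s(K_i)\le\hat H_s(M)+\log(s+1).
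$$
Divide by $s$ and let $s\to\infty$. $\square$

## 4. Cutoff for all kernels at once.

Kernels in this section need not be symmetric.

**Theorem 4.1.** *Fix $\Delta\ge3$ and $\gamma,\delta\in(0,1/2)$. There is $c>0$ such that the following holds for all large $n$ and all $m$. Among the graphs on $\{1,\ldots,n\}$ with $m$ edges and maximum degree at most $\Delta$, all but at most $n^{m-cn}$ have the property that every kernel $K$ with $\operatorname{gap}(K)\ge\gamma$ satisfies*
$$
(1-\delta)\frac{\log n}{h(K)}\le T_K(1-\delta)\le T_K(\delta)\le(1+\delta)\frac{\log n}{h(K)}.\tag{4.1}
$$

Let $\xi_t$ be the first edge of $R_t$, with $\xi_t:=\varnothing$ if $R_t$ has no edges. In Section 4.1 we show that $H_t$ grows at the full rate $h(K)$ as long as $\xi_t$ can be recovered from $X_0$ and $X_t$. In Section 4.2 we show that few graphs allow this recovery to fail before the entropic time. Section 4.3 completes the proof.

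Constants and $o(1)$ terms in this section are uniform over graphs of maximum degree at most $\Delta$ and kernels with gap at least $\gamma$.

### 4.1. Consequences of the gap.

Write $h=h(K)$ and $t_*:=(\log n)/h$. We have $K^j(x,y)\le n^{-1}+e^{-\gamma j}$. Taking $j=\lfloor\gamma^{-1}\log n\rfloor$ in Lemma 2.1 shows that $h\ge\gamma-o(1)$. Also $h\le\tilde H_1\le\log(\Delta+1)$. So for large $n$,
$$
\frac{\log n}{\log(\Delta+1)}\le t_*\le\frac2\gamma\log n.\tag{4.2}
$$
Call $t$ *admissible* if $\sqrt{\log n}\le t\le(2/\gamma)\log n$. For such $t$,
$$
K^j(x,y)\le2e^{-\gamma j/2}\qquad(0\le j\le t).\tag{4.3}
$$

Put $\iota_t:=-\log K^t(X_0,X_t)$, so that $\mathbf E\iota_t=H_t$.

**Lemma 4.2.** *For admissible $t$, we have $\mathbf E(\iota_t-ht)^+=o(\log n)$.*

*Proof.* Divide $[0,t]$ at times $t_i$ into $O(k)$ blocks of length $k:=\lceil\sqrt{\log n}\rceil$, the last possibly shorter. Then $\iota_t\le\sum_iY_i$, where
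$$
Y_i:=-\log K^{t_i-t_{i-1}}(X_{t_{i-1}},X_{t_i}).
$$
By Lemma 2.1, $\sum_i\mathbf EY_i\le ht+O(k\log k)$.

At most $(\Delta+1)^k$ vertices can be reached in one block. Hence $\mathbf P(Y_i>k\log(\Delta+1)+y)\le e^{-y}$, and $\mathbf EY_i^2=O(k^2)$. For $j>i$, the Markov property and the gap give
$$
|\operatorname{Cov}(Y_i,Y_j)|\le O(k^2)\,e^{-\gamma k(j-i-1)}.
$$
So $\sum_iY_i$ has variance $O(k^3)$, and $\mathbf E(\iota_t-ht)^+=O(k^{3/2})$. $\square$

The next lemma uses the interpretation of entropy increments as mutual informations. This goes back to Kaimanovich and Vershik [14], and Ozawa [22] used entropy increments to prove cutoff on Ramanujan graphs.

**Lemma 4.3.** *For admissible $t$,*
$$
H_t/t\ge h-H(\xi_t\mid X_0,X_t)-o(1).
$$

*Proof.* The increment $H_j-H_{j-1}=I(X_1;X_j\mid X_0)$ is nonincreasing in $j$. Hence
$$
H_t/t\ge I(X_1;X_t\mid X_0).\tag{4.4}
$$

Let $\tau$ be geometric with mean $s:=\sqrt t$, and put $\sigma:=1+\tau$. The law of $\tau$ is the mixture of the point mass at $0$, with weight $1/(s+1)$, and the law of $\sigma$. Thus
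$$
H(R_\tau\mid X_0)\le\operatorname{ent}\Bigl(\frac1{s+1}\Bigr)+\frac s{s+1}H(R_\sigma\mid X_0).
$$
Moreover $H(R_\sigma\mid X_0,X_1)=H(R_\tau\mid X_0)$, and $H(R_\sigma\mid X_0)\ge(s+1)h$. It follows that
$$
I(X_1;R_\sigma\mid X_0)\ge h-o(1).\tag{4.5}
$$

Fix $\tilde X_0$. Let $w\ne\tilde X_0$ be a vertex of $\mathbb T$, and let $y$ be the neighbor of $\tilde X_0$ in the direction of $w$. From every possible value $v$ of $\tilde X_1$, the geodesic to $w$ passes through $y$. Therefore
$$
\mathbf P_v(\tilde X_\tau=w)=\mathbf P_v(\text{visit $y$ by time $\tau$})\,\mathbf P_y(\tilde X_\tau=w).
$$
This factorization shows that $X_1$ and $R_\sigma$ are conditionally independent given $(X_0,\xi_\sigma)$. So $R_\sigma$ may be replaced by $\xi_\sigma$ in (4.5).

If $\sigma\le t$ and the chain avoids $X_0$ during $[\sigma,t]$, then $\xi_\sigma=\xi_t$. By (4.3) this has probability $1-o(1)$. Given $X_0$, these variables take at most $\Delta+1$ values, so Fano's inequality gives $H(\xi_\sigma\mid X_0,\xi_t)=o(1)$. Consequently
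$$
h-o(1)\le I(X_1;\xi_t\mid X_0)\le I(X_1;X_t\mid X_0)+H(\xi_t\mid X_0,X_t).
$$
Combine this with (4.4). $\square$

### 4.2. Counting ambiguous graphs.

Given $t$, let $X'$ be a conditionally independent copy of $(X_0,\ldots,X_t)$ given $(X_0,X_t)$, and define $\xi'_t$ from $X'$. Fix $\theta,\varepsilon\in(0,1)$. Call $G$ *ambiguous* if it carries a kernel with gap at least $\gamma$ such that, for some admissible $t$,
$$
\mathbf P\bigl(\xi_t\ne\xi'_t,\ K^t(X_0,X_t)\ge n^{\theta-1}\bigr)\ge\varepsilon.\tag{4.6}
$$

**Proposition 4.4.** *There is $c=c(\Delta,\gamma,\theta,\varepsilon)>0$ such that, for large $n$, at most $n^{m-cn}$ graphs on $\{1,\ldots,n\}$ with $m$ edges and maximum degree at most $\Delta$ are ambiguous.*

The idea is to delete a small fixed proportion of the edges. By (4.6), walks started on the two sides of a deleted edge should still meet unusually often. Few pairs of vertices can have that property, so the deleted edge belongs to a short list.

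*Proof.* Let $G,K,t$ satisfy (4.6).

*Step 1: typical trajectories.* Put $b:=\gamma/(4\log(\Delta+1))$. A ball of radius $bj$ has at most $e^{\gamma j/4}$ vertices. So (4.3) gives
$$
\mathbf P(\operatorname{dist}(X_0,X_j)\le bj)\le2e^{-\gamma j/4}.
$$
Call a trajectory $\omega=(\omega_0,\ldots,\omega_t)$ *typical* if:

- $\operatorname{dist}(\omega_0,\omega_j)>bj$ for all $k\le j\le t$; and
- each of its steps has transition probability at least $(\log n)^{-2}$.

The second condition fails with probability at most $(\Delta+1)t(\log n)^{-2}=o(1)$. We can therefore fix the constant $k$ so that $X$ is typical with probability at least $1-\varepsilon/4$.

Let $\mu_x$ be the law of $(X,X')$ given $X_0=x$. Both its marginals are the law of the chain started at $x$. If $\omega,\omega'$ run from $x$ to $y$, and $K(\omega)$ denotes the product of the transition probabilities along $\omega$, then
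$$
\mu_x(\omega,\omega')=K(\omega)K(\omega')/K^t(x,y).\tag{4.7}
$$

Consider the pairs of typical trajectories that belong to the event in (4.6). They have probability at least $\varepsilon/2$. Call $x$ *active* if their $\mu_x$-measure is at least $\varepsilon/4$. At least $\varepsilon n/4$ vertices are active.

For each active $x$, choose a set $\mathcal Z_x$ of such pairs in which the first $k$ steps of both trajectories are fixed, with
$$
a_x:=\mu_x(\mathcal Z_x)\ge a:=\tfrac\varepsilon4(\Delta+1)^{-2k}.
$$
Let $u_x$ and $v_x$ be the two positions at time $k$. A typical trajectory avoids $x$ from time $k$ onward, so $\xi_k=\xi_t\ne\varnothing$. The two reduced initial segments thus leave $x$ by different edges. Together they form a nonbacktracking path $Q_x$ from $u_x$ through $x$ to $v_x$, of length at most $2k$.

*Step 2: the list.* Let $W\subseteq E$. Form $\hat K$ from $K$ by rounding every entry down to a multiple of $\lceil\log n\rceil^{-4}$ and setting to zero the entries on edges outside $W$. Call $(u,v)$ *linked* if $u=v$ or
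$$
\sum_y\hat K^{t-k}(u,y)\,\hat K^{t-k}(v,y)\ge n^{\theta/2-1}.\tag{4.8}
$$
The row and column sums of $\hat K$ are at most $1$. Hence the left side of (4.8), summed over $v$, is at most $1$. Each $u$ is therefore linked to at most $1+n^{1-\theta/2}$ vertices.

Let $\mathcal L$ consist of the pairs $\{x,y\}$ for which there is a linked pair $(u,v)$ with $\operatorname{dist}_W(x,u)\le k$ and $\operatorname{dist}_W(y,v)\le k$. The list $\mathcal L$ is determined by $(W,\hat K,t)$, and
$$
|\mathcal L|\le2(\Delta+1)^{2k}n^{2-\theta/2}.\tag{4.9}
$$

*Step 3: links survive deletion.* Put $\kappa:=\gamma b/2$ and $q:=\exp(-\min\{\kappa/4,\gamma\theta/16\})$. Then
$$
q^{-2}\le e^{\kappa/2},\qquad q^{2t}\ge n^{-\theta/4}.
$$
Let $W$ contain each edge independently with probability $q$.

Fix an active $x$. For $z\in\mathcal Z_x$, let $E(z)$ be the set of edges crossed after time $k$ by either trajectory of $z$. None of these edges touches $x$. Define
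$$
Z_x:=\sum_{z\in\mathcal Z_x}\mu_x(z)\,q^{-|E(z)|}\,\mathbf 1\{E(z)\subseteq W\}.
$$
Then $\mathbf EZ_x=a_x$ and
$$
\mathbf EZ_x^2=\sum_{z_1,z_2\in\mathcal Z_x}\mu_x(z_1)\mu_x(z_2)\,q^{-|E(z_1)\cap E(z_2)|}.
$$

Fix $z_1=(\omega,\omega')$. If the intersection is nonempty, let $j$ be the last step at which $\omega$ or $\omega'$ crosses an edge of $E(z_2)$. The intersection then has at most $2j$ edges. Moreover, a trajectory of $z_2$ visits $\omega_j$ or $\omega'_j$, and both of these vertices are at distance more than $bj$ from $x$. By (4.3), such $z_2$ have total measure at most
$$
8\sum_{i>bj}e^{-\gamma i/2}\le Ce^{-\kappa j}.
$$
Hence $\mathbf EZ_x^2\le Ba_x$, where $B:=1+C\sum_je^{-\kappa j/2}$. The Paley–Zygmund inequality gives
$$
\mathbf P(Z_x\ge a/2)\ge a/(4B).\tag{4.10}
$$

Suppose that $Z_x\ge a/2$. The pairs $z\in\mathcal Z_x$ with $E(z)\subseteq W$ then have measure at least $(a/2)n^{-\theta/4}$. For large $n$, rounding reduces the weight of a pair of typical trajectories by a factor of at most $2$. So by (4.6) and (4.7), each such pair has measure at most $2n^{1-\theta}$ times the product of the $\hat K$-weights of its steps after time $k$.

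These steps determine $z$ within $\mathcal Z_x$. The left side of (4.8), for the pair $(u_x,v_x)$, is therefore at least $(a/4)n^{3\theta/4-1}$. Thus $(u_x,v_x)$ is linked when $n$ is large.

*Step 4: many deleted edges are listed.* To each active $x$ we assign an edge $e_x$ of $Q_x$.

If $Q_x$ repeats a vertex, it contains a cycle of length at most $2k$, and we take $e_x$ on that cycle. With probability at least $(1-q)q^{2k}$, the edge $e_x$ is deleted and the rest of the cycle is kept. Then $e_x\in\mathcal L$, because each vertex is linked to itself.

Otherwise we take $e_x$ to be an edge of $Q_x$ at $x$. The events $\{Z_x\ge a/2\}$ and $\{Q_x\setminus e_x\subseteq W\}$ are increasing and do not depend on the state of $e_x$. Together they imply that $e_x\in\mathcal L$.

By Harris' inequality and (4.10), in both cases
$$
\mathbf P(e_x\in\mathcal L\setminus W)\ge(1-q)q^{2k}a/(4B).
$$
An edge is assigned to at most $2(\Delta+1)^k$ vertices. So there is a constant $\beta>0$ such that, for some choice of $W$, at least $r:=\lceil\beta n\rceil$ edges of $E\setminus W$ belong to $\mathcal L$.

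*Step 5: the count.* We can now describe $G$ by giving, in order:

1. the numbers $t$ and $w:=|W|$, and the set $W$;
2. the matrix $\hat K$;
3. $r$ edges from the list $\mathcal L$;
4. the remaining $m-w-r$ edges.

Given $W$, there are $e^{O(n\log\log n)}$ possibilities for $\hat K$. For the sets of edges we use $\binom Nj\le N^j/j!\le(N/n)^je^n$. By (4.9), the number of descriptions is at most
$$
e^{O(n\log\log n)}\,n^{m-r}\,n^{(1-\theta/2)r}\le n^{m-\beta\theta n/3}.\qquad\square
$$

### 4.3. Proof of Theorem 4.1.

The lower bound holds on every graph. Take $t=\lfloor(1-\delta)t_*\rfloor$. By Lemma 4.2, $K^t(X_0,X_t)\ge n^{\delta/2-1}$ with probability $1-o(1)$. Each row of $K^t$ has at most $n^{1-\delta/2}$ entries this large, so $\mathrm{TV}_K(t)=1-o(1)$.

For the upper bound put $\theta:=\delta\gamma/(4\log(\Delta+1))$. Choose $\varepsilon<1/4$ so small that
$$
\chi:=\operatorname{ent}(2\varepsilon)+2\varepsilon\log(\Delta+1)\le\delta\gamma\theta/4.
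$$
By Proposition 4.4 we may assume that $G$ is not ambiguous.

Let $t:=\lfloor(1-2\theta)t_*\rfloor$, which is admissible. By Lemma 4.2, $K^t(X_0,X_t)\ge n^{\theta-1}$ with probability $1-o(1)$. Since (4.6) fails, $\mathbf P(\xi_t\ne\xi'_t)\le2\varepsilon$ for large $n$. Conditional independence and Fano's inequality give
$$
H(\xi_t\mid X_0,X_t)\le H(\xi_t\mid X_0,\xi'_t)\le\chi.
$$
Lemmas 4.2 and 4.3, with (4.2), now yield
$$
\mathbf E(ht-\iota_t)^+=ht-H_t+\mathbf E(\iota_t-ht)^+\le\bigl(\tfrac12\delta\theta+o(1)\bigr)\log n.
$$
By Markov's inequality, outside an event of probability $\delta/2+o(1)$ we have $\iota_t\ge ht-\theta\log n$, and hence
$$
K^t(X_0,X_t)\le(\Delta+1)n^{3\theta-1}.
$$

Let $\nu_x$ be the restriction of $K^t(x,\cdot)$ to the entries obeying this bound, and let $|\nu_x|$ be its mass. Take $j:=\lfloor\delta t_*\rfloor$, which is at least $4\theta\gamma^{-1}\log n-1$. Then
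$$
\bigl\|\nu_xK^j-|\nu_x|\pi\bigr\|_1\le\sqrt n\,e^{-\gamma j}\|\nu_x\|_2=O(n^{3\theta/2-4\theta})=o(1).
$$
The average of $1-|\nu_x|$ is at most $\delta/2+o(1)$. So $\mathrm{TV}_K(t+j)\le\delta$ for large $n$, and $t+j\le(1+\delta)t_*$. $\square$

## 5. Fastest mixing on random graphs.

We write "whp" for "with probability tending to $1$." Call a random graph $G_n$ on $\{1,\ldots,n\}$ *diffuse* if there are constants $C,C'$ such that $G_n$ has at most $Cn$ edges whp, and
$$
\mathbf P(G_n=G)\le e^{C'n}n^{-|E(G)|}\qquad\text{whenever }|E(G)|\le Cn.
$$
This is immediate for $G(n,\lambda/n)$. It holds for a uniform $k$-lift of a fixed graph $B$, since there are $(k!)^{|E(B)|}$ such lifts. It also holds for the uniform graph with prescribed bounded degrees $d_x$, since the configuration model shows that there are $\Theta\bigl((2m-1)!!/\prod_xd_x!\bigr)$ such graphs.

### 5.1. Comparing mixing times.

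**Corollary 5.1.** *Let $G_n$ be diffuse. Fix $a>0$, and fix $\Delta,\gamma,\delta$ as in Theorem 4.1. Whp, on every subgraph with $n'\ge an$ vertices and maximum degree at most $\Delta$, every kernel with gap at least $\gamma$ satisfies (4.1), with $n'$ in place of $n$.*

*Proof.* Consider the graphs with $m\le Cn$ edges that contain an exceptional subgraph with $m'$ edges. Choose the vertex set of that subgraph, then its edges, and then the other $m-m'$ edges. By Theorem 4.1 there are at most
$$
2^n\cdot n^{m'}(an)^{-can}\cdot e^nn^{m-m'}
$$
choices. Multiplying by $e^{C'n}n^{-m}$ and summing over $m$ and $m'$ gives $n^{-can+o(n)}$. $\square$

Theorem 3.1 now gives the following.

**Corollary 5.2.** *Let $G_n$ be diffuse with bounded degrees, and fix $\gamma,\varepsilon,\delta\in(0,1)$. Whp the following holds simultaneously for all symmetric kernels $M,K_1,\ldots,K_r$ on $G_n$ with gap at least $\gamma$, and all $a_i\ge0$. If $\sum_ia_iK_i(e)\le M(e)$ for every edge $e$, then*
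$$
\sum_i\frac{a_i}{T_{K_i}(\varepsilon)}\le\frac{1+\delta}{T_M(\varepsilon)}.
$$

So within this class, and to first order, raising the transition probabilities along edges cannot delay mixing. Likewise, the mixing time of a mixture is at most the weighted harmonic mean of the mixing times of its components.

### 5.2. The fastest symmetric chain.

With $K$ ranging over all symmetric kernels on $G$, and with no condition on the gap, define
$$
h^*(G):=\max_Kh(K),\qquad T^*(G,\varepsilon):=\min_KT_K(\varepsilon).
$$
By Lemma 2.1, $h$ is a uniform limit of continuous functions, so the maximum is attained. By Theorem 3.1, it is the maximum of a concave function over a polytope.

**Theorem 5.3.** *Let $G$ be one of the following:*

(i) *a uniform random graph on $n$ vertices with prescribed degrees in a fixed interval $[3,\Delta]$;*

(ii) *a uniform random lift, with $n$ vertices, of a fixed connected graph with more edges than vertices;*

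(iii) *the giant component of $G(n,\lambda/n)$, for fixed $\lambda>1$.*

*Fix $\varepsilon\in(0,1)$ and $\delta>0$. Whp $h^*(G)$ is bounded below by a positive constant, and*
$$
(1-\varepsilon-\delta)\frac{\log n}{h^*(G)}\le T^*(G,\varepsilon)\le(1+\delta)\frac{\log n}{h^*(G)}.
$$

By an *expander* we mean a graph in which every set of at most half the vertices has edge boundary at least a fixed positive constant times its size. We use three known facts, each of which holds whp.

(a) The graphs in (i) and (ii) are expanders; see [3] and [2], respectively.

(b) For $\lambda>1$, the graph $G(n,\lambda/n)$ contains an expander of bounded degree with at least $a_0n$ vertices, where $a_0=a_0(\lambda)>0$ (Krivelevich [16]).

(c) For every $\eta>0$ there is $\zeta>0$ such that every partition of the giant component into two parts of at least $\eta n$ vertices is crossed by at least $\zeta n$ edges (Luczak and McDiarmid [19]).

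On a graph of maximum degree at most $\Delta$, let $K_0$ be the kernel with $K_0(e)\equiv1/(2\Delta)$, and put
$$
\mathcal P_\eta:=\{(1-\eta)K+\eta K_0:\ K\text{ a symmetric kernel}\}.
$$
On an expander, Cheeger's inequality bounds $\operatorname{gap}(K_0)$ from below. Every member of $\mathcal P_\eta$ has gap at least $\eta\operatorname{gap}(K_0)$.

*Proof of Theorem 5.3.* Use $K_0$ on the expander supplied by (a) or (b), and hold at any remaining vertices. By (4.2) this kernel has entropy bounded below, and hence so is $h^*(G)$. The lower bound on $T^*$ now follows from Corollary 2.2.

Let $K^*$ maximize $h$. In cases (i) and (ii), put $M:=(1-\eta)K^*+\eta K_0$. Theorem 3.1 gives $h(M)\ge(1-\eta)h^*(G)$. Corollary 5.1 applies to $M$, even though $M$ depends on the whole graph. Taking $\eta$ small proves the upper bound.

In case (iii), fix a small $\eta<a_0$, and take $\zeta\le\eta$ as in (c). Whp $\sum_x\deg(x)^2=O(n)$. We can therefore choose a constant $\Delta$, at least the degree bound in (b), such that at most $\zeta n/2$ edges touch a vertex of degree greater than $\Delta$. Call the other edges *light*.

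Start from the vertex set of the expander in (b), and repeatedly add all vertices joined to the current set by a light edge. As long as $\eta n$ vertices of $G$ remain outside, (c) shows that each round adds at least $\zeta n/(2\Delta)$ vertices. So after a bounded number of rounds fewer than $\eta n$ remain.

Let $S$ be the graph on the final set whose edges are the light edges inside it and the edges of the original expander. Its degrees are at most $\Delta$. By the Cauchy–Schwarz inequality, it omits only $O(\sqrt\eta)\,n$ edges of $G$.

Each vertex of $S$ is joined to the original expander by a path of bounded length, and each edge or vertex lies on boundedly many of these paths. The Poincaré inequality of the original expander thus extends to $S$, with a constant depending on $\eta$. Hence $S$ is an expander.

Obtain $K'$ from $K^*$ by replacing moves along edges outside $S$ with holding. The two stationary chains can be coupled to agree for $k$ steps, outside an event $D$ of probability $p=O(k\sqrt\eta)$. On $D$ we describe the first chain step by step. This gives
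$$
\tilde H_k(K^*)-\tilde H_k(K')\le\log2+\mathbf E\Bigl[\mathbf 1_D\sum_{j<k}\log(1+\deg X_j)\Bigr]\le\log2+O(k\sqrt p).
$$
Take $k=\lceil\eta^{-1/4}\rceil$. Lemma 2.1 then shows that $h(K')\ge h^*(G)-\rho(\eta)$, where $\rho(\eta)\to0$ as $\eta\to0$. Restricting $K'$ to $S$ discards only absorbing vertices, so it does not decrease the entropy.

Let $M$ equal $(1-\eta)K'+\eta K_0$ on $S$, and let it hold elsewhere. Corollary 5.1 applies to $M$ on $S$, where its entropy is at least $(1-\eta)(h^*(G)-\rho(\eta))$. Its average distances on $G$ and on $S$ differ by $O(\eta)$. Taking $\eta$ small in terms of $\varepsilon$ and $\delta$ completes the proof. $\square$

### 5.3. Finding the chain.

In cases (i) and (ii), Corollary 5.1 applies to all of $\mathcal P_\eta$. It is therefore enough to maximize $h$ approximately over this set.

**Proposition 5.4.** *Fix $\Delta$ and $\eta\in(0,1)$. Given a connected graph of maximum degree at most $\Delta$, one can find in polynomial time a kernel $M\in\mathcal P_\eta$ with $h(M)\ge(1-\eta)h^*(G)-3\eta$.*

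*Proof.* For $M\in\mathcal P_\eta$, take the lengths $\ell_e$ of (3.4) and the minimizers $\phi_e$ of (3.1) belonging to $M$. Write $A_e$ for the half-tree associated with $e$. Define the affine function
$$
\Lambda_M(K):=\frac2{ns}\sum_e\ell_e\bigl\{\|\phi_e\|_2^2+s\,\mathcal E_K(\mathbf 1_{A_e}+\phi_e)\bigr\}.
$$
By (2.1) and (3.1)–(3.4), for a large constant $s$ we have
$$
h(K)\le\Lambda_M(K)+\eta\ \text{ for all symmetric }K,\qquad\Lambda_M(M)\le h(M)+\eta/2.
$$

Now truncate at a constant $r$. In $F$ count only visits within $r$ steps, and in
$$
\phi_e=\sum_j\mathbf P(\tau=j)\bigl(\tilde M^j\mathbf 1_{A_e}-\mathbf 1_{A_e}\bigr)
$$
keep only the terms with $j\le r$. The first inequality persists, because $\ell_e$ increases and (3.1) is a minimum. For large $r$, the second holds with $\eta$ in place of $\eta/2$, uniformly in $G$ and $M$. Indeed, $F\ge\eta s/(2\Delta(s+1))$ and $\|\tilde M^j\mathbf 1_{A_e}-\mathbf 1_{A_e}\|_1\le2j$.

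The truncated $\Lambda_M$ is computed from neighborhoods of bounded radius, and its coefficients are $O(1/n)$. Its gradient thus has Euclidean norm $O(n^{-1/2})$, while $\mathcal P_\eta$ has diameter $O(n^{1/2})$.

In $N$ steps, projected gradient ascent has average regret at most a constant times the product of these two quantities, divided by $\sqrt N$ [23]. So for a constant $N$ it produces $M_1,\ldots,M_N\in\mathcal P_\eta$ with
$$
\frac1N\sum_i\Lambda_{M_i}(M_i)\ge\max_{K\in\mathcal P_\eta}\frac1N\sum_i\Lambda_{M_i}(K)-\eta.
$$
Each projection is a convex quadratic program. By concavity, the average of the $M_i$ has entropy at least $\max_{\mathcal P_\eta}h-3\eta\ge(1-\eta)h^*(G)-3\eta$. $\square$

**Remark 5.5.** If $G$ is a connected lift of $B$, then $h^*(G)=h^*(B)$. Pulling a kernel back to a finite cover preserves its entropy. Given a symmetric kernel on $G$, pull it back to a finite normal cover of $B$ lying above $G$, and average over the deck group. The result is pulled back from $B$, and by Theorem 3.1 its entropy is no smaller. In case (ii) the program therefore has bounded size.

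## 6. Choosing the graph as well.

Simple random walk on a random $d$-regular graph mixes at time $(1+o(1))(\log n)/h_d$ [18]. By Corollary 2.2 and the next theorem, for $d\ge5$ this is optimal to first order, as $\varepsilon\to0$, among all symmetric chains on connected graphs with as many vertices and edges.

**Theorem 6.1.** *Let $d\ge5$ be an integer. Every connected graph of average degree at most $d$ has $h^*(G)\le h_d$. The corresponding statement is false for $d=3$ and $d=4$.*

The proof combines an upper and a lower bound on entropy in terms of speed. For groups, this method and the analogue of (6.2) are due to Gouëzel, Mathéus and Maucourant [12].

*Proof.* Trees have zero entropy, so assume that $G$ contains a cycle. Let $k_x$ be the degree of $x$ in the $2$-core, with $k_x:=2$ outside the core. The average of $k_x$ equals the average degree of $G$. Fix a symmetric kernel $K$, use the notation of Section 3, and let $s\to\infty$.

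A nonbacktracking path meets the core in at most one interval. We can specify it by its endpoints, its first core edge, its length in the core, and one of $k_x-1$ continuations at each interior core vertex $x$. With (3.1), this gives
$$
h(K)\le\frac1n\sum_x\sum_{e\ni x}K(e)\,r_e\log(k_x-1)+o(1).\tag{6.1}
$$

Next take $M=K$ in (3.3). For $K(e)>0$ we have $u(\tilde x)=F(x,y)u(\tilde y)$ and $1-u(\tilde y)=F(y,x)(1-u(\tilde x))$. Hence
$$
2\ell_e=\int_{u(\tilde x)}^{u(\tilde y)}\frac{dp}{p(1-p)}\ge4\operatorname{artanh}r_e,
$$
and therefore
$$
h(K)\ge\frac1n\sum_x\sum_{e\ni x}2K(e)\,r_e\operatorname{artanh}r_e-o(1).\tag{6.2}
$$

Put $y_0:=d-1$, $L:=\log y_0$, $r_0:=1-2/d$, $\alpha:=L/\sinh L$ and $\mu:=(1+\alpha)r_0/y_0$. We claim that
$$
(1+\alpha)r\log y-2\alpha r\operatorname{artanh}r\le h_d+\mu(y-y_0)\qquad(y\ge1,\ 0\le r<1).\tag{6.3}
$$
Let $f(r)$ be the maximum over $y\ge1$ of the left side minus $\mu y$. For $r\le r_0/y_0$ the maximum is at $y=1$, so $f(r)\le-\mu$. For larger $r$ it is at $y=y_0r/r_0$, and direct calculation gives
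$$
f(r_0)=h_d-\mu y_0,\qquad f'(r_0)=0,\qquad f''(r)=\frac{1+\alpha}r-\frac{4\alpha}{(1-r^2)^2}.
$$
The function $f''$ is decreasing. It is negative at $r_0$, because $(1+\alpha)(1-r_0^2)<2<2L$. Thus $f\le\max\{-\mu,f(r_0)\}$. Finally, $f(r_0)\ge-\mu$ is equivalent to $\log(d-1)\ge d/(d-1)$, which holds for $d\ge5$. This proves (6.3).

Multiply (6.1) by $1+\alpha$, subtract $\alpha$ times (6.2), and apply (6.3) with $y=k_x-1$. The right side of (6.3) is nonnegative and $\sum_{e\ni x}K(e)\le1$, so
$$
h(K)\le\frac1n\sum_x\bigl[h_d+\mu(k_x-d)\bigr]\le h_d.
$$

For $d=3$ or $d=4$, attach $12$ or $3$ leaves, respectively, to the complete graph on six vertices. The average degree is then $d$. Simple random walk on the clique, with holding at the leaves, has entropy
$$
\frac{d-2}3\,h_5=(d-2)\frac{\log4}5>(d-2)\frac{\log(d-1)}d=h_d.\qquad\square
$$

By Theorem 5.3(ii), random lifts of these two graphs carry symmetric chains that mix faster, by a constant factor, than simple random walk on a regular graph with the same numbers of vertices and edges.
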